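# Worst-Case Optimal Score Design under Algorithmic Monoculture

Claude

*Autonomous unpublished manuscript*

**Abstract.** When competing firms screen applicants through one platform, the platform decides what they know. We ask how much welfare it can secure through this choice, and how much is lost by telling every firm the same thing. We use the one-shot interview game of Baek, Bastani and Chen (2025), with identical firms and a continuum of applicants, and assume that firms have no other information about applicants. A public pass/fail score with a suitable cutoff gives every pure Nash equilibrium at least a fraction $\alpha\approx0.8532$ of the centralized optimum. We determine $\alpha$ exactly and prove that no information policy has a better worst-case guarantee, even with personalized and correlated recommendations. If firms choose naively or play a symmetric equilibrium, the best guarantee of a common score is $1-1/e$, again attained by pass/fail. We then let the value of a hire increase with the applicant's score. The optimal guarantee remains $\alpha$ for personalized policies, in the platform's preferred equilibrium, but falls to $1-1/e$ for common scores. In this model the worst-case ratio between the best personalized policy and the best common score, the *Price of Monoculture*, is exactly $e/(e-1)$.

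## 1 Introduction

Employers who buy screening from the same vendor see the same evaluation of each applicant. This *algorithmic monoculture* (Kleinberg and Raghavan, 2021) sends them after the same people. Baek, Bastani and Chen (2025), henceforth BBC, model the resulting congestion. Each of $N$ firms has limited interview capacity and observes each applicant's probability of passing an interview. BBC show that naively interviewing the top scorers can lose a factor of $N$ in welfare, and that equilibrium play is nearly optimal in certain limits. They conclude that a platform needs to report congestion or personalize its scores.

Their analysis takes the common score as given, although the platform chooses it. This choice matters even when firms are strategic and fully informed about one another. Suppose each firm can interview a $1/N$ fraction of the applicants. The top $1/N$ fraction always pass, and everyone else passes with probability $1/(N+1)$. If these scores are displayed, interviewing the top group is a dominant strategy, and a mass $1/N$ is hired. If the scores are hidden, firms divide the applicants in a pure equilibrium and hire a mass $2/(N+1)$, almost twice as many. Both markets are monocultures.

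To measure the cost of monoculture itself, we therefore optimize over what the platform reveals. We compare three settings:

1. *A common score without congestion information.* Firms randomize independently in a symmetric equilibrium.
2. *A common score with congestion information.* Firms reach a pure equilibrium, as in BBC.
3. *Personalized information.* The platform sends arbitrary, possibly correlated, private messages.

### 1.1 Summary of Results

We call the instances of BBC's game *basic*. In a *general* instance, a better-ranked applicant may also be a more valuable hire. The table gives the largest fraction of centralized welfare that a platform can guarantee over all numbers of firms, capacities and score distributions. Every entry is tight.

| | Basic instances | General instances |
|---|---|---|
| Common score, symmetric equilibrium | $1-1/e$ | $1-1/e$ |
| Common score, pure equilibrium | $\alpha\approx0.8532$ | $1-1/e$ |
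| Any policy, best equilibrium | $\alpha$ | $\alpha$ |

**One public bit is worst-case optimal.** The first two rows are attained by a *shortlist*, which reveals only whether an applicant is above a cutoff. These guarantees hold in every equilibrium of the stated kind, while the matching upper bounds apply even to the best one. On basic instances with pure equilibria, a shortlist therefore has the best guarantee among all information policies.

**Price of Monoculture.** On general instances, personalization can improve on the best common score by a factor arbitrarily close to $e/(e-1)$, and never by more.

**Finer grades do not help uncoordinated firms.** Take any instance, any order-preserving score, and any symmetric equilibrium in which no applicant is certain to be interviewed by all firms. Naive selection from some shortlist yields at least as much welfare.

**Extensions.** We give an efficiency certificate that needs no calibrated scores. We allow arbitrary applicant preferences when strategies depend only on the pass/fail bit. Finally, if more valuable applicants can be less likely to pass, no policy guarantees more than $1/2$.

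### 1.2 Implications

**Value of coarse scores.** The factor-$N$ loss from naive selection can be removed without congestion information, personalization or strategic behavior. With the right cutoff, naive firms obtain more than 63% of the optimum. As the example shows, strategic firms with exact scores and full congestion information may obtain only about 50%.

**Value of congestion information and personalization.** Once the score is well designed, these tools play different roles. When all hires are equally valuable, congestion information raises the guarantee from 63% to 85%, and personalization does not raise it further. When values increase with the score, congestion information alone does not raise the guarantee, while personalization does.

### 1.3 Related Work

**Algorithmic monoculture.** Kleinberg and Raghavan (2021) and Peng and Garg (2024) compare shared and independent evaluations. Kleinberg, Sinanaj and Tardos (2026) prove a tight price of anarchy of 2 when firms choose among stochastically consistent rankings, and ask for welfare bounds in other models of monoculture. A factor of 2 is also the classical bound for reward-sharing games such as BBC's (Vetta, 2002; Kleinberg and Oren, 2011). These works take the available information as given. Jain, Creel and Wilson (2024) advocate randomizing score-based decisions on fairness grounds.

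**Information design under congestion.** We use the framework of Kamenica and Gentzkow (2011) and Bergemann and Morris (2016). The closest work is Mekonnen (2025). He shows that a binary partition is the optimal public segmentation of a search market when congestion worsens quickly enough with market tightness, so the idea of pooling the top types to relieve congestion is not new here. His meeting probabilities do not depend on type, which corresponds to a constant pass probability in our model. Our Theorem 3.2 is a counterpart with type-dependent probabilities, restricted to order-preserving scores. Our main results concern the exact gaps between public signals, private signals and the optimum.

Nachbar and Xu (2020) bound the gain from richer signaling schemes by the price of anarchy. Here the gain from private signals turns out to be $e/(e-1)$ rather than 2. Yang, Iyer and Frazier (2019) and Zhou, Nguyen and Xu (2021) study the computation of optimal signals in resource competition.

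**Congestion in matching markets.** Immorlica et al. (2021) obtain a constant approximation to the optimal design for a platform that controls meeting rates. Chiang et al. (2026) design and deploy congestion-aware recommendations for school choice. Our use of symmetric equilibria to model uncoordinated search follows Burdett, Shi and Wright (2001). The loss of $1-1/e$ from independent sampling is familiar from correlation gaps (Agrawal et al., 2012), and one of our proofs uses the ironing technique of Myerson (1981).

## 2 Model

There are $N\ge2$ firms, each with interview capacity $c\in(0,1]$. Write $B=Nc$. A unit mass of applicants is indexed by a uniformly distributed rank $r\in[0,1]$, with $r=0$ the best.

**Interview and hiring process.** An applicant of rank $r$ passes each interview independently with probability $p(r)$. She accepts one of the resulting offers uniformly at random and is worth $v(r)\ge0$ to her employer. If $n$ firms interview her, their total and individual expected utilities are
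$$V_r(n)=v(r)\big(1-(1-p(r))^n\big),\qquad U_r(n)=V_r(n)/n .$$
We extend $V_r$ to real $n\ge 0$ by linear interpolation. It is nondecreasing and concave, with $V_r(0)=0$.

**Assumption 2.1.** The functions $v$ and $p$ are nonincreasing, and $\int_0^1vp>0$.

An *instance* $\mathcal I=(N,c,v,p)$ satisfies this assumption unless we say otherwise. Let $s(r)\in[0,1]$ be the score at rank $r$. BBC's independent scheme is $(v,p)=(1,s)$. In their correlated scheme an applicant passes all her interviews or none, which gives the same payoffs as $(v,p)=(s,1)$. These are the *basic* instances. We allow the score distribution to have atoms.

**Information policies.** A *policy* draws signals $(\sigma_1,\dots,\sigma_N)$ for each applicant from a joint distribution that depends on $r$. Firm $i$ knows the policy and observes only $\sigma_i$. A *common score* is a policy with $\sigma_1=\dots=\sigma_N$.

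The *shortlist of size* $q\in[c,1]$ is the common score $(\mathbf 1\{r\le q\},\omega)$. Here $\omega$ is a uniform identifier, independent of $r$, which lets firms tell applicants apart.

**Firm strategies.** Firm $i$ interviews an applicant with probability $f_i(\sigma_i)$, subject to $\mathbb E f_i\le c$. Given the signals, these decisions are independent of each other and of $r$. Let $M$ be the number of firms that interview the applicant. Firm $i$ earns $\mathbb E[\mathbf 1\{i\text{ interviews}\}U_r(M)]$, and social welfare is $\mathrm{SW}=\mathbb E V_r(M)$.

**Solution concepts.** A Nash equilibrium (NE) is a profile from which no firm has a profitable feasible deviation.

1. **Naive.** Under a shortlist of size $q$, each firm interviews each listed applicant with probability $c/q$.
2. **Symmetric NE.** Under a common score, all firms use the same function $f$. They randomize applicant by applicant and do not see their rivals' realized choices.
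3. **Pure NE.** Each $f_i$ takes values in $\{0,1\}$. Under a common score, firms then know the congestion at every applicant.
4. **Centralized.** An *allocation* is a function $n:[0,1]\to[0,N]$ with $\int n=B$. Its welfare is $\int V_r(n(r))\,dr$, and $\mathrm{SW}_{\max}$ is the supremum over allocations. By concavity, this bounds the welfare of every strategy profile.

Let $\mathrm{SW}_{\rm pers}$ be the supremum of NE welfare over all policies, and let $\mathrm{SW}_{\rm com}$ be the supremum over common scores. The *Price of Monoculture* is
$$\mathrm{PoM}(\mathcal I)=\mathrm{SW}_{\rm pers}(\mathcal I)/\mathrm{SW}_{\rm com}(\mathcal I).$$

## 3 Equilibria under a Shortlist

Define
$$W(q)=\int_0^qV_r(B/q)\,dr,\qquad W_0(q)=\int_0^q v(r)\Big(1-\big(1-p(r)c/q\big)^N\Big)dr .$$
The first quantity is the welfare from spreading all interviews evenly over the list. The second is the naive welfare. Strategic firms may also interview unlisted applicants, but these quantities remain lower bounds. All proofs are in Appendix A.

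**Proposition 3.1.** *Under a shortlist of size $q$, pure and symmetric equilibria exist. Every symmetric NE has welfare at least $W_0(q)$, and every pure NE has welfare at least $W(q)\ge W_0(q)$.*

Call a common score *order-preserving* if it is a monotone function of $r$. Examples are the exact score, deciles and letter grades.

**Theorem 3.2.** *Let $f$ be a symmetric NE under an order-preserving score, with $f<1$ almost surely. Then some shortlist has naive welfare $W_0(q)$ at least as large as the welfare of $f$.*

In such an equilibrium, firms crowd into the higher grades until all grades in use have the same return. The proof shows that merging these grades weakly raises that return.

## 4 Social Welfare

Our guarantees involve the constants
$$\mu=\sup_{0<u<1<x}\frac{u-u^x}{x-u},\qquad \alpha=\frac1{1+\mu},\qquad \beta_N=1-\Big(1-\frac1N\Big)^N .$$
Appendix A.9 shows that $\mu=te^{-t/(1-t)}$, where $t\approx0.5290$ is the unique root in $(0,1)$ of $e^t/(1-t)=t+e^{t/(1-t)}$. Thus $\mu\approx0.1721$ and $\alpha\approx0.8532$. The sequence $\beta_N$ decreases to $1-1/e$.

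### 4.1 Common Scores with Congestion Information

**Theorem 4.1.** *Every basic instance has a shortlist under which every pure NE has welfare at least $\alpha\,\mathrm{SW}_{\max}$. Under the correlated scheme, the shortlist can be chosen so that every pure NE attains $\mathrm{SW}_{\max}$.*

Under the independent scheme, the optimal number of interviews is not monotone in the score. A sure applicant needs one interview, while a middling applicant may deserve many. A shortlist cannot reproduce this pattern. One might expect private recommendations to do so, but in the worst case they cannot.

**Theorem 4.2.** *For every $\varepsilon>0$ there is a basic instance in which every NE under every policy has welfare at most $(\alpha+\varepsilon)\mathrm{SW}_{\max}$. The score distribution can be taken to have a positive density on $[0,1]$.*

The obstacle is that a firm can ignore the platform and interview at random. If the best applicants are left too uncongested, this deviation is profitable. The proof uses no other deviation, so it also covers any messages about what rivals will do.

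### 4.2 Common Scores without Congestion Information

**Theorem 4.3.** *In any instance, choose $q$ so that*
$$\int_0^q\min\{1/p(r),N\}\,dr=B,$$
*or take $q=1$ if there is no solution. Under this shortlist, naive selection, every symmetric NE and every pure NE have welfare at least $\beta_N\mathrm{SW}_{\max}$. For each $N$ there is a basic instance in which no symmetric profile under any common score exceeds $\beta_N\mathrm{SW}_{\max}$.*

The rule lists as many applicants as the market could hire if no interview were duplicated.

The proof bounds the planner only through one fact: an applicant who receives $n\le N$ interviews on average yields at most $v\min\{1,pn\}$. In both of BBC's schemes this also holds for a planner who schedules interviews one at a time and observes each result. The guarantee therefore holds against that planner too.

### 4.3 Personalized Recommendations

**Theorem 4.4.** *Every instance has a policy that sends each firm a private yes/no recommendation, such that following the recommendations is an NE with welfare at least $\alpha\,\mathrm{SW}_{\max}$. If $p$ is constant, this welfare equals $\mathrm{SW}_{\max}$.*

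The proof has two steps. First, requiring better applicants to receive weakly more interviews on average costs at most a factor $1+\mu$. Second, firms are willing to follow an optimal allocation among those that satisfy this requirement.

### 4.4 Price of Monoculture

**Theorem 4.5.** *For every $\varepsilon>0$ there is an instance with $\mathrm{SW}_{\rm pers}=\mathrm{SW}_{\max}$ in which every NE, pure or mixed, under every common score has welfare at most $(1-1/e+\varepsilon)\mathrm{SW}_{\max}$. Consequently,*
$$\sup_{\mathcal I}\mathrm{PoM}(\mathcal I)=\frac e{e-1}.$$

The instance has a few very valuable applicants who should be interviewed many times, and many ordinary applicants who should be interviewed far less. Publicly identifying the first group attracts too many interviews to it. Hiding it among the second forces both groups to be interviewed equally often. Unlike the loss in Theorem 4.3, this loss persists when firms coordinate perfectly.

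Theorems 4.1–4.5 give all six entries of the table.

## 5 Extensions

### 5.1 Uncalibrated Scores

A platform may know the ranking without knowing $v$ or $p$. It can still observe the fraction of listed applicants who are hired under naive selection,
$$H(q)=\frac1q\int_0^q\Big(1-\big(1-p(r)c/q\big)^N\Big)dr .$$
Under the correlated scheme, $H(q)$ is instead the fraction who are interviewed.

**Proposition 5.1.** *If $H(q)\le\beta_N$ or $q=1$, then $W_0(q)\ge H(q)\,\mathrm{SW}_{\max}$.*

In particular, any cutoff at which 63% of the list is hired by naive firms certifies 63% of optimal welfare.

### 5.2 Applicant Preferences over Firms

Suppose each applicant accepts her favorite offer according to a private strict ranking of the firms. This ranking may have any distribution given $r$, which includes BBC's tiers.

**Proposition 5.2.** *If strategies depend only on whether an applicant is listed, every NE under a shortlist of size $q$ has welfare at least $W_0(q)$. Hence the guarantee $\beta_N$ continues to hold.*

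### 5.3 Opposed Values and Pass Probabilities

**Proposition 5.3.** *If $v$ and $p$ may be oppositely ordered, then for every $\varepsilon>0$ there is a market in which every NE under every policy has welfare at most $(1/2+\varepsilon)\mathrm{SW}_{\max}$.*

## 6 Conclusion and Discussion

Once the platform chooses its score well, the cost of giving every firm the same information is at most $e/(e-1)$ in this model. In BBC's game with congestion information, one public bit has the best worst-case guarantee of any policy. We close with three limitations.

**Control of information.** The platform can commit to withholding the score, and firms are identical and have no other signal. Independent screening or firm-specific fit would give personalization an additional role.

**Equilibrium selection.** Theorem 4.4 provides one good equilibrium. The shortlist guarantees cover all equilibria of the stated kinds, but not asymmetric mixed equilibria that condition on identifiers.

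**Worst-case comparisons.** Equal guarantees do not imply equal welfare in each instance. Theorem 4.1 shows that the Price of Monoculture on basic instances is at most $1+\mu$. Its exact value on that class remains open.

## A Proof of Main Results

We often omit the argument of $v$ and $p$. The marginal value of the $k$-th interview is $\Delta_r(k)=vp(1-p)^{k-1}$, which is nonincreasing and convex in $k$. For every integer $k\ge1$,
$$U_r(k)=\frac1k\sum_{j=1}^k\Delta_r(j)=vp\int_0^1(1-p\tau)^{k-1}d\tau. \tag{1}$$
If each rival independently interviews an applicant with probability $t$, the return to interviewing her is
$$\psi_r(t)=vp\int_0^1(1-pt\tau)^{N-1}d\tau=\frac{v\,(1-(1-pt)^N)}{Nt}. \tag{2}$$
This is convex in $t$ and nonincreasing in both $t$ and $r$. When $vp>0$, both $U_r$ and $\psi_r$ are positive and strictly decreasing.

### A.1 Proof of Proposition 3.1

Let $z=c/q$ and $\ell=B/q$. Under naive selection a listed applicant receives $\mathrm{Binom}(N,z)$ interviews, with mean $\ell$. Jensen's inequality gives $W_0(q)\le W(q)$.

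**Existence.** For each of the two groups, listed and unlisted, create slots $k=1,\dots,N$. Slot $k$ has the mass of its group, and its return is the group average of $U_r(k)$. Fill a total mass $B$ in decreasing order of return, breaking ties toward smaller $k$.

Use the identifier to select the filled part of the last slot, and to assign each applicant a uniformly random set of firms of the required size. Each firm then uses capacity $c$, and every interview it holds returns at least as much as any it could add. This is a pure NE.

For a symmetric NE, maximize
$$\int_0^q\!\int_0^{t_1}\psi_r(t)\,dt\,dr+\int_q^1\!\int_0^{t_0}\psi_r(t)\,dt\,dr$$
over $t_0,t_1\in[0,1]$ with $qt_1+(1-q)t_0=c$. The first-order conditions say that interviewing the two groups with probabilities $t_1$ and $t_0$ is a best response to itself.

**Symmetric equilibria.** The average of $f$ over listed identifiers is at most $z$. Since $\psi_r$ is convex and nonincreasing, a firm that deviates to the naive strategy earns at least $z\int_0^q\psi_r(z)\,dr=W_0(q)/N$. Summing over firms gives the bound.

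**Pure equilibria.** Let bars denote averages over $r\in[0,q]$. Since $\omega$ is independent of $r$, each of $k$ firms interviewing a listed identifier earns $\bar U(k)$. This is positive and strictly decreasing in $k$.

Suppose two positive-mass sets of listed identifiers have congestion differing by at least two. Pass to subsets on which the set of interviewing firms is constant. Some firm interviews the more congested subset and not the other, and it gains by moving. Hence congestion on the list lies in $\{k,k+1\}$ almost everywhere, where $k$ is its essential minimum. Let $\ell'\le\ell$ be its mean. The list contributes $q\bar V(\ell')$ to welfare.

Consider a firm that spends less than $c$ on the list. As $c\le q$, it can add a positive mass of listed applicants. If $k=0$, it can earn $\bar U(1)=\bar\Delta(1)$ on them. If $k\ge1$, it earns at least $\bar U(k+2)\ge\bar\Delta(k+1)$. The last inequality follows from (1), because $\bar\Delta(k)+\bar\Delta(k+2)\ge2\bar\Delta(k+1)$ and all earlier terms are at least $\bar\Delta(k+1)$.

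Such a firm therefore has no idle capacity, and almost all its unlisted interviews return at least $\bar\Delta(k+1)$. Unlisted interviews have total mass $q(\ell-\ell')$. By concavity,
$$\mathrm{SW}\ge q\bar V(\ell')+q(\ell-\ell')\bar\Delta(k+1)\ge q\bar V(\ell)=W(q).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let $S(x)=\sum_{j=0}^{N-1}(1-x)^j$ on $[0,1]$. Then $\log S$ is concave in $\log x$, and $1/S$ is convex in $x$.*

*Proof.* The elasticity of $xS(x)=1-(1-x)^N$ is $N/\sum_{j=0}^{N-1}(1-x)^{-j}$. It is decreasing, which proves the first claim. With $\xi=1-x$, the second derivative of $1/S=(1-\xi)/(1-\xi^N)$ is $N\xi^{N-2}Q(\xi)/(1-\xi^N)^3$, where
$$Q(\xi)=(N-1)-(N+1)\xi+(N+1)\xi^N-(N-1)\xi^{N+1}.$$
We have $Q(1)=0$, and $Q'(\xi)=(N+1)\big(N\xi^{N-1}-(N-1)\xi^N-1\big)\le0$ by the AM–GM inequality. So $Q\ge0$ on $[0,1]$. ∎

**Proof of Theorem 3.2.** Call the level sets of the score *grades*. Each is an interval or a point. Let $t(r)$ be the equilibrium interview probability at rank $r$, and let $\Psi(r)$ be the average of $\psi_{r'}(t(r))$ over $r'$ in the grade of $r$. We ignore null sets.

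Let $y>0$ be the essential supremum of $\Psi$. Since $t<1$, a firm can add interviews in any grade. Hence capacity is exhausted, $\Psi=y$ wherever $t>0$, and $\mathrm{SW}=By$.

The function $t$ is nonincreasing. Indeed, $r<r'$ and $t(r)<t(r')$ would give $\Psi(r)>\Psi(r')=y$ by (2). So $t$ is positive exactly on an interval $[0,q)$ with $q\ge c$, and its mean there is $z=c/q$.

Choose a rank $r_0$ separating the grades with $t>z$ from those with $t<z$, and let $p_0=p(r_0)$. Then $(t(r)-z)(p(r)-p_0)\ge0$. By Lemma A.1, the ratio $S(pz)/S(pt)$ is nondecreasing in $p$ if $t>z$ and nonincreasing if $t<z$. Since $\psi_r(t)=vpS(pt)/N$, we get
$$\psi_r(z)\ge\psi_r(t(r))\,\frac{S(p_0z)}{S(p_0t(r))}.$$
The last factor is constant on each grade. Averaging within grades and applying Jensen's inequality to $1/S$ gives
$$W_0(q)=Nz\int_0^q\psi_r(z)\,dr\ge Nzy\int_0^q\frac{S(p_0z)}{S(p_0t(r))}\,dr\ge Nzyq=By.\qquad\blacksquare$$

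### A.3 Proof of Theorem 4.1

The following inequality is also the basis of Theorem 4.4. We use the convention $\mu/0=\infty$.

**Lemma A.2.** *Let $p\in[0,1]$, $G(k)=1-(1-p)^k$ and $\eta\ge0$, and let $k,m\ge0$ be integers. Then*
$$G(k)+\eta(m-k)\le(1+\mu)G(m) \tag{3}$$
*holds in each of the following cases:*

- *(a) $k\le m$, $\eta\le p$ and $\eta(m-1)\le\mu$;*
- *(b) $k\ge m$ and $\eta\ge\min\{p,\mu/m\}$.*

*Proof.* Assume $k\ne m$, and let $u=(1-p)^m$.

(a) Since $\eta\le G(1)$, the case $k=0$ follows from the case $k=1$. For $1\le k<m$,
$$G(m)-G(k)\ge(m-k)pu\ge\eta(m-k)u,\qquad \mu G(m)\ge\eta(m-k)(1-u).$$
Adding these gives (3).

(b) If $\eta\ge p$, use $G(k)-G(m)\le p(k-m)$. Otherwise $m\ge1$ and $\eta\ge\mu/m$. With $x=k/m$, the definition of $\mu$ gives
$$G(k)-G(m)=u-u^x\le\mu(x-u)=\mu G(m)+\frac\mu m(k-m).$$
The inequality here is trivial when $u\in\{0,1\}$. ∎

**Proof of Theorem 4.1.** By Proposition 3.1, it suffices to bound $W(q)$ for a suitable $q$. Under the correlated scheme, $V_r(n)=s(r)\min\{n,1\}$, so $q=\min\{B,1\}$ gives $W(q)=\mathrm{SW}_{\max}$.

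Now let $v=1$. Give each pair $(r,j)\in[0,1]\times\{1,\dots,N\}$ the index $\min\{p(r),\mu/(j-1)\}$. These pairs have total mass $N\ge B$. Choose $\eta\ge0$ so that the mass with index greater than $\eta$ is at most $B$, and the mass with index at least $\eta$ is at least $B$. The two masses are $q^-m^-$ and $q^+m^+$, where
$$q^-=|\{p>\eta\}|,\qquad q^+=|\{p\ge\eta\}|,$$
$$m^-=\#\{j\le N:\mu/(j-1)>\eta\},\qquad m^+=\#\{j\le N:\mu/(j-1)\ge\eta\}.$$
Note that $1\le m^-\le m^+\le m^-+1$. By continuity there are $q\in[q^-,q^+]$ and $\ell\in[m^-,m^+]$ with $q\ell=B$. As $\ell\le N$, we have $q\ge c$.

For $m\in\{m^-,m^+\}$ we have $\eta(m-1)\le\mu$, and $\eta\ge\mu/m$ unless $m=N$. For $r<q$ we also have $\eta\le p(r)$. So at such a rank, (3) holds for both values of $m$ and all integers $0\le k\le N$. Interpolating in $m$ and $k$ gives
$$V_r(n)-\eta n\le(1+\mu)V_r(\ell)-\eta\ell\qquad(r<q,\ 0\le n\le N).$$
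For $r>q$ we have $p(r)\le\eta$, so $V_r(n)-\eta n\le0$. Integrating along any allocation and taking the supremum yields
$$\mathrm{SW}_{\max}-\eta B\le(1+\mu)W(q)-\eta B.\qquad\blacksquare$$

### A.4 Proof of Theorem 4.2

**Lemma A.3.** *Every NE under every policy satisfies $\mathrm{SW}\ge B\,\mathbb E\,U_r(M+1)$. This does not require Assumption 2.1.*

*Proof.* A firm that deviates to the constant strategy $f_i=c$ meets at most $M$ rivals at each applicant. It therefore earns at least $c\,\mathbb E\,U_r(M+1)$. Sum over firms. ∎

**Proof of Theorem 4.2.** Fix $0<u<1<x$ and let $\rho=1/x$. For a large integer $B$, take $N=\lceil xB\rceil$, $c=B/N$ and $v=1$. A mass $1-\rho$ of *sure* applicants has $p=1$. The others have $p=1-u^{1/B}$.

The planner can give one interview to each sure applicant and $\lfloor x(B-1)\rfloor$ to each of the others. So, as $B\to\infty$,
$$\liminf\mathrm{SW}_{\max}\ge1-\rho u^x .$$

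For each $B$, take any policy and any NE. Let $a$ and $b$ be the means of $Z=(M+1)/B$ among the sure applicants and the others, respectively. The capacity constraint gives
$$(1-\rho)a+\rho b\le1+1/B.$$
The functions $1/Z$ and $(1-u^Z)/Z=\ln(1/u)\int_0^1u^{Z\tau}d\tau$ are convex, and $1-u^Z$ is concave. Lemma A.3 and Jensen's inequality give
$$\frac{1-\rho}a+\rho\,\frac{1-u^b}b\le\mathrm{SW}\le1-\rho+\rho(1-u^b). \tag{4}$$
In particular, $a$ is bounded away from zero, and
$$(1-\rho)\frac{1-a}a\le\rho(1-u^b)\frac{b-1}b. \tag{5}$$

Suppose that a limit point $(a,b)$ of this bounded sequence has $b>1$. The capacity constraint gives $(1-\rho)(1-a)\ge\rho(b-1)$, so $a<1$. The left side of (5) then exceeds $\rho(b-1)$, while the right side is smaller than $\rho(b-1)$. This is a contradiction.

Hence $\limsup b\le1$, and (4) gives $\limsup\mathrm{SW}\le1-\rho u$. Therefore
$$\limsup\frac{\mathrm{SW}}{\mathrm{SW}_{\max}}\le\frac{x-u}{x-u^x}=\Big(1+\frac{u-u^x}{x-u}\Big)^{-1},$$
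which can be made arbitrarily close to $\alpha$.

Finally, replacing $p$ by $p'$ changes $V_r(n)$ by at most $n|p-p'|$ and $U_r(n)$ by at most $|p-p'|$. Choose $p'$ to come from a score distribution with positive density on $[0,1]$, with $\int|p-p'|=o(1/N)$. The bound on $\mathrm{SW}_{\max}$ and inequality (4) then hold up to $o(1)$, so the limit argument is unchanged. ∎

### A.5 Proof of Theorem 4.3

For $t\in(0,1]$, the function $t(1-t)^{N-1}$ is maximized at $t=1/N$. Multiplying by $(1-t)/t$ gives
$$(1-t)^N\le\frac1N\Big(1-\frac1N\Big)^{N-1}\Big(\frac1t-1\Big). \tag{6}$$

Let $d(r)=\min\{1/p(r),N\}$ and $w(r)=vpd=v\min\{1,Np\}$. Then $d$ is nondecreasing and $w$ is nonincreasing. Since $d\le N$, the stated $q$ is at least $c$.

For $n\le N$ we have $V_r(n)\le v\min\{1,pn\}=vp\min\{n,d\}$. As $vp$ is nonincreasing, the integral of this bound is maximized by giving $d(r)$ interviews to each rank from the top until capacity runs out. Thus
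$$\mathrm{SW}_{\max}\le\int_0^qw.$$

Put $z=c/q$ and $h(r)=1-(1-z/d(r))^N$. We claim that $v(1-(1-pz)^N)\ge wh$. If $p\ge1/N$, this is an equality. If $p<1/N$, it follows because $p\mapsto1-(1-pz)^N$ is concave and vanishes at zero.

The average of $d/z$ over $[0,q]$ is at most $B/(qz)=N$. Applying (6) with $t=z/d$ shows that the average of $h$ over $[0,q]$ is at least $\beta_N$. Both $w$ and $h$ are nonincreasing, so Chebyshev's integral inequality gives
$$W_0(q)\ge\int_0^qwh\ge\beta_N\int_0^qw\ge\beta_N\mathrm{SW}_{\max}.$$
Proposition 3.1 extends this to the equilibria.

For tightness, take $v=p=1$ and $c=1/N$, so that $\mathrm{SW}_{\max}=1$. By Jensen's inequality, a symmetric profile under a common score has welfare $\mathbb E[1-(1-f)^N]\le\beta_N$. ∎

### A.6 Proof of Theorem 4.4

**Lemma A.4.** *For every allocation $n$ there is a nonincreasing allocation $\ell$ with at least $\alpha$ times its welfare.*

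*Proof.* Let $F(r)=\int_0^rn$, let $\hat F$ be its least concave majorant, and let $\ell=\hat F'$. This is a nonincreasing allocation. It equals $n$ almost everywhere outside the open set $\{\hat F>F\}$, and it is constant on each component $(a,b)$ of that set.

Fix a component. Let $m=\lfloor\ell\rfloor$ there, and let $\eta(r)=\min\{p(r),\mu/m\}$. By Lemma A.2, inequality (3) holds with this $\eta(r)$ at both $m$ and $m+1$, for every $k$. Interpolating and multiplying by $v(r)$ gives
$$V_r(n(r))+v(r)\eta(r)\,(\ell-n(r))\le(1+\mu)V_r(\ell).$$
The function $v\eta$ is nonnegative and nonincreasing. On $(a,b)$ it is therefore a nonnegative mixture of indicators of initial segments $(a,r')$. On each such segment, $\int_a^{r'}(\ell-n)=\hat F(r')-F(r')\ge0$. So the second term on the left has a nonnegative integral over $(a,b)$. Summing over components proves the lemma. ∎

**Lemma A.5.** *The maximum welfare over nonincreasing allocations is attained by an NE in which firms follow private yes/no recommendations.*

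*Proof.* **An optimal step function exists.** An integer-valued nonincreasing function into $[0,N]$ is described by $N$ ordered cutoffs. The pairs (total interviews, welfare) of these functions therefore form a compact set in the plane. The pair of any nonincreasing allocation $\ell$ lies in its convex hull, since it is the average of the pairs of $\lfloor\ell+\xi\rfloor$ for $\xi$ uniform on $[0,1)$.

The highest point of the hull with first coordinate $B$ comes from a finite mixture. By concavity, the pointwise mean of this mixture is an optimal nonincreasing allocation, and it is a step function.

**Structure.** Choose an optimal step function with the fewest *blocks*, meaning intervals of constancy. Write $\ell_I$ for its level on block $I$, and $U_I,\Delta_I$ for averages over $I$. It has three properties.

1. If $I\ne J$, $\ell_I>0$ and $\ell_J<N$, then $\Delta_I(\lceil\ell_I\rceil)\ge\Delta_J(\lfloor\ell_J\rfloor+1)$. Otherwise a small transfer from $I$ to $J$ would preserve monotonicity and raise welfare.
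2. No two levels lie strictly between the same consecutive integers. Otherwise two adjacent blocks would do so. Their marginal values would be equal by property 1, so they could be merged at their mean level without loss.
3. If a block after $I$ has level at least 1, then $\inf_Ip<1$. Otherwise interviews beyond the first are worthless on $I$, and $I$ could be merged with the next block without loss.

**The policy.** For an applicant in block $I$, draw $k\in\{\lfloor\ell_I\rfloor,\lceil\ell_I\rceil\}$ with mean $\ell_I$. Recommend her to a uniformly random set of $k$ firms. Call $(I,k)$ her *cell*. Each firm receives recommendations of mass $c$, and following them yields the welfare of the step function.

We claim that any two cells $(I,k)$ and $(J,j)$ satisfy
$$U_I(k)\ge U_J(j+1)\quad\text{whenever }k>j. \tag{7}$$
If $I=J$, then $k=j+1$ and equality holds. Otherwise property 2 implies $\ell_I>\ell_J$, so $I$ precedes $J$. There are two cases.

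If $\ell_J<1$, property 1 gives $U_I(k)\ge\Delta_I(k)\ge\Delta_J(1)\ge U_J(j+1)$.

If $\ell_J\ge1$, let $\theta=1-\inf_Ip$, which lies in $(0,1]$ by property 3. Then $1-p\le\theta$ on $I$ and $1-p\ge\theta$ on $J$. Property 1 gives $\Delta_I(k)\ge\Delta_J(j+1)$. By (1), and since $\theta^{-i}$ is nondecreasing in $i$,
$$U_I(k)\ge\frac{\Delta_I(k)}k\sum_{i=0}^{k-1}\theta^{-i}\ge\frac{\Delta_J(j+1)}{j+1}\sum_{i=0}^{j}\theta^{-i}\ge U_J(j+1).$$
This proves (7).

**Incentives.** If $c=1$, every applicant is recommended to every firm and there is nothing to prove. Otherwise, let $(I,k)$ and $(J,j)$ be the cells of two independent random applicants. When its rivals follow the recommendations, a firm's returns from a recommended and an unrecommended applicant are, respectively,
$$\frac{\mathbb E[kU_I(k)]}{\mathbb E[k]}\qquad\text{and}\qquad\frac{\mathbb E[(N-j)U_J(j+1)]}{\mathbb E[N-j]}.$$
Terms with a zero coefficient are omitted throughout. After cross-multiplying and symmetrizing, the first return is at least the second if $\mathbb ET\ge0$, where
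$$T=k(N-j)\big(U_I(k)-U_J(j+1)\big)+j(N-k)\big(U_J(j)-U_I(k+1)\big).$$
By symmetry assume $k\ge j$. If $k=0$, then $T=0$. Otherwise let $D=U_I(k)-U_J(j+1)$. Since $U_I$ and $U_J$ are nonincreasing, the second difference in $T$ is at least $-D$. Hence $T\ge N(k-j)D$, which is nonnegative by (7). Following the recommendations is therefore a best response. ∎

**Proof of Theorem 4.4.** Lemmas A.4 and A.5 give the first claim. If $p$ is constant, then $V_r(n)=v(r)G(n)$ for one nondecreasing function $G$. Rearranging an allocation in nonincreasing order then weakly raises its welfare, so Lemma A.5 attains $\mathrm{SW}_{\max}$. ∎

### A.7 Proof of Theorem 4.5

Let $a=e-2$ and $y=a+1/e$, so that $y=(1-1/e)(a+1)$.

**Lemma A.6.** *For all $t\ge0$, we have $(1-e^{-t})(at+1)\le yt$.*

*Proof.* Let $F(t)$ be the right side minus the left. Then $F(0)=F(1)=F'(1)=0$ and $F''(t)=e^{-t}(at+1-2a)$. Put $t_0=2-1/a\in(0,1)$. On $[t_0,\infty)$ the function $F$ is convex, so its minimum there is $F(1)=0$. On $[0,t_0]$ it is concave and nonnegative at both endpoints. ∎

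**Proof of Theorem 4.5.** Let $K$ be a large perfect square. Take $N=K^4$ and $c=K^{-3}$, so that $B=K$. Let $p=1-e^{-\lambda}$ be constant, with $\lambda=K^{-2}$. The top mass $K^{-2}$ has value $aK^2$, and everyone else has value $K$. By Theorem 4.4, $\mathrm{SW}_{\rm pers}=\mathrm{SW}_{\max}$.

Giving $K^{5/2}$ interviews to each top applicant and $K-\sqrt K$ to each of the others respects capacity. The resulting welfare is
$$a\big(1-e^{-\sqrt K}\big)+(1-K^{-2})K\big(1-e^{-(K-\sqrt K)/K^2}\big)\longrightarrow a+1 .$$
Also $\mathrm{SW}_{\max}\le a+KpB\le a+1$. So $\mathrm{SW}_{\max}\to a+1$.

Now fix any common score $\sigma$ and any NE. Define the following functions of $\sigma$:
$$t=\lambda\sum_if_i(\sigma),\qquad b=Kt,\qquad\xi=\mathbb E[v\mid\sigma]-K,\qquad g=(K+\xi)(1-e^{-t}).$$
Then $\mathbb Eb\le1$, $\xi\ge0$ and $\mathbb E\xi\le a$. Given $\sigma$, the rank is independent of $M$. Moreover, $1-px\ge e^{-\lambda x}$ for $x\in[0,1]$ by convexity. So the conditional welfare given $\sigma$ is at most $g$. By (1), the function $\phi(\sigma)=\mathbb E[U_r(M+1)\mid\sigma]$ satisfies
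$$t\,\phi=t(K+\xi)\,p\int_0^1\prod_i\big(1-p\tau f_i(\sigma)\big)\,d\tau\ge pg. \tag{8}$$

The event $\{\phi>\mathrm{SW}/B\}$ has probability less than $c$. Otherwise every firm could earn more than $\mathrm{SW}/N$ by spreading its capacity evenly over that event, although some firm earns at most $\mathrm{SW}/N$ in equilibrium. The event therefore contributes at most $c\cdot aK^2=a/K$ to welfare.

Outside this event, (8) gives $g\le Yb$, where $Y=(\lambda/p)\mathrm{SW}\ge\mathrm{SW}$. If $Y\le y$, then $\mathrm{SW}\le y$. Otherwise let $\kappa=Y-y>0$. Outside the event we then have
$$g-yb\le\kappa b\qquad\text{and}\qquad g-yb\le(1-e^{-t})(\xi-ab),$$
where the second inequality follows from Lemma A.6.

If $g-yb>0$, the second inequality gives $g-yb\le\xi-ab$. Adding $\kappa$ times this to $a$ times the first gives
$$g-yb\le\frac{\kappa\xi}{a+\kappa}.$$
This bound is trivial if $g-yb\le0$. Taking expectations,
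$$\mathrm{SW}\le y+\frac{\kappa a}{a+\kappa}+\frac aK=Y-\frac{\kappa^2}{a+\kappa}+\frac aK .$$
Thus $\kappa^2/(a+\kappa)\le(\lambda/p-1)(a+1)+a/K$, which tends to zero. So $\mathrm{SW}\le y+o(1)$, uniformly over common scores and equilibria.

Since $y/(a+1)=1-1/e$, this proves the first claim and shows that $\sup\mathrm{PoM}\ge e/(e-1)$. Conversely, Proposition 3.1 and Theorem 4.3 give $\mathrm{SW}_{\rm com}\ge(1-1/e)\mathrm{SW}_{\max}$ in every instance. ∎

### A.8 Proofs of Propositions 5.1–5.3

**Proof of Proposition 5.1.** Chebyshev's integral inequality gives $W_0(q)\ge H(q)\int_0^qv$. It remains to show that $\mathrm{SW}_{\max}\le\int_0^qv$. This is immediate if $q=1$ or $p(q)=0$.

Otherwise, average (6) over the list with $t=p(r)c/q$. The condition $H(q)\le\beta_N$ forces the average of $1/t$ to be at least $N$, that is, $\int_0^q dr/p(r)\ge B$. The bound $\int v\min\{1,pn\}$ is maximized by giving $1/p(r)$ interviews to each rank from the top. This exhausts capacity by rank $q$, so the bound is at most $\int_0^qv$. ∎

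**Proof of Proposition 5.2.** Each rival interviews a listed applicant with probability at most $c/q$. An additional rival interview can only reduce a firm's chance of hiring. So the naive strategy earns each firm at least what it earns when all firms are naive. These payoffs sum to $W_0(q)$. ∎

**Proof of Proposition 5.3.** For a large integer $B$, let $N=B^2$ and $c=1/B$. A mass $1-1/B$ has $(v,p)=(1,1)$, and the rest have $(v,p)=(B^2,B^{-3})$. Giving the two groups $1$ and $B(B-1)$ interviews per applicant shows that $\mathrm{SW}_{\max}\ge2-o(1)$.

In any NE, let $a$ be the mean of $(M+1)/B$ in the first group. It is bounded by the capacity constraint. Each interview in the second group adds at most $1/B$ to welfare. With Lemma A.3 and Jensen's inequality, this gives
$$\frac{1-1/B}a\le\mathrm{SW}\le2-a+O(1/B).$$
Every limit point of $a$ is positive and satisfies $1/a\le2-a$, so it equals 1. Hence $\mathrm{SW}\le1+o(1)$. ∎

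### A.9 Derivation of the Value of $\mu$

The ratio $(u-u^x)/(x-u)$ is positive and at most $\min\{u\ln(1/u),\,1/(x-1)\}$. It also tends to zero as $x\to1$, uniformly for $u$ in a compact subset of $(0,1)$. So its supremum is attained at an interior point.

At that point the nonnegative function $u^x+\mu x-(1+\mu)u$ vanishes together with both partial derivatives. With $u=e^{-t}$, this reads
$$tu^x=\mu,\qquad xu^x=(1+\mu)u=u^x+\mu x .$$
Hence $x=1/(1-t)$ with $t\in(0,1)$, $\mu=te^{-t/(1-t)}$, and
$$\frac{e^t}{1-t}-t-e^{t/(1-t)}=0 .$$
The power series of the left side begins $t^2+t^3/2$. All later coefficients are negative: those of $e^t/(1-t)$ are less than $e$, while the coefficient of $t^k$ in $e^{t/(1-t)}$ is $\sum_{j=1}^k\binom{k-1}{j-1}/j!\ge73/24$ for $k\ge4$. After division by $t^3$ the left side is strictly decreasing on $(0,1)$, so the root is unique. ∎
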